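# Reading Eigenvalue Detachment off the Tail of a Diagonal Element: The Case of Invariant Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be an $N\times N$ unitarily invariant random matrix whose eigenvalue density concentrates, faster than exponentially in $N$, on a compactly supported law that is not a point mass. Suppose that $\mathbb P(W_{11}\approx z)\approx\varphi(z)^N$. We prove that $\varphi$ is convex, then strictly concave, then convex, and we characterize the functions that can occur. Conditioned on $W_{11}\approx z$, with $\varphi$ positive and differentiable at $z$, a macroscopic eigenvector weight forms outside the two inflection points and not between them. The extreme eigenvalue then sits where the tangent to $\varphi$ at $z$ meets the axis. For $W=H^\dagger H$, the same function gives the tail of the MMSE signal to interference and noise ratio at every noise level. When $\varphi$ is differentiable, the tail of the largest eigenvalue is a ratio of two of its slopes. At a nondegenerate inflection point, this tail matches the Tracy–Widom constant if and only if $\varphi'''$ does not jump. The results also hold for orthogonally invariant matrices.

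## 1. Introduction

The performance of a linear multi-antenna receiver is governed by one matrix element. For a channel $H$, the signal to interference and noise ratio (SINR) of a stream is a function of a diagonal element of the resolvent or inverse of $W=H^\dagger H$. Its typical fluctuations are Gaussian [2], but outage depends on its tails.

Moustakas [1] computed these tails by the Coulomb gas method for an $M\times N$ Gaussian channel with $\alpha=M/N$. He found that when the normalized SINR $z$ leaves $[\alpha-\sqrt\alpha,\alpha+\sqrt\alpha]$, one eigenvalue acquires a macroscopic weight and moves out of the bulk to $y=z(1+1/(z-\alpha))$. Two features stand out: $y$ does not depend on the noise level, and the tail has no singularity at the critical values. The tail was later extended to receive correlations [3]. For the classical ensembles, the large deviations of the weights were made rigorous through sum rules [4].

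In this paper we ask whether the detachment is really invisible. *Can one tell from the tail of the diagonal element alone that an eigenvalue has detached, and where it has gone?*

One can, by taking the $N$-th root. In the Gaussian case $\mathbb P(W_{11}\approx z)^{1/N}$ is proportional to $z^\alpha e^{-z}$ in the limit. The inflection points of this function are $\alpha\pm\sqrt\alpha$, and its tangent at $z$ meets the axis at $y$. We show that this rule holds for every invariant ensemble with a rigid bulk, in the sense of assumptions (A)–(C) below (Theorems 1 and 2). It carries over to the SINR (Theorem 3), which explains the first feature. The second feature is not universal. At a nondegenerate inflection point, smoothness to third order is equivalent to the Tracy–Widom tail constant (Theorems 4 and 5), and there are Gaussian channels whose tail has a corner.

The closest earlier work concerns spherical integrals. For a *fixed* spectrum, the tail of $W_{11}$ is the Legendre dual of the asymptotics of Guionnet and Maïda [5]. We rederive it in the form we need, using the reversed relative entropy familiar from [4]. Tilting by spherical integrals gives the large deviations of the top eigenvalue in many models [6, 7], recently including polynomials in Gaussian matrices [10]. Formulas involving two branches of the Stieltjes transform were derived for covariance matrices, sums and products in [8, 9], and averaged spherical integrals of bounded products are studied in [11].

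Those works start from a model. Here the only input is a scalar rate function, which need not be convex, and $W_{11}$ need not have exponential moments. To our knowledge, the shape theorem and its converse, the tangent rule, the general noise dependence and the smoothness criterion are new.

*Outline:* Section 2 defines the ensembles and the receivers. Section 3 contains the results and their proofs. Section 4 works out two families of channels, and Section 5 concludes.

## 2. Problem Statement

Let $W$ be an $N\times N$ complex Hermitian or real symmetric random matrix. Put $n=N$ in the first case and $n=N/2$ in the second. Let $x_1\ge\dots\ge x_N$ be the eigenvalues and $u_j$ the first component of the $j$-th eigenvector. Define

$$\mu_N=\frac1N\sum_j\delta_{x_j},\qquad \nu_N=\sum_j|u_j|^2\delta_{x_j},\qquad\text{so that}\quad W_{11}=\int x\,d\nu_N .$$

We make three assumptions.

**(A)** The law of $W$ is invariant under unitary (respectively orthogonal) conjugation. Thus $u=(u_j)$ may be taken uniform on the unit sphere and independent of the spectrum.

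**(B)** There is a compactly supported probability measure $\mu$, not a point mass, such that $\frac1N\log\mathbb P(\operatorname{dist}(\mu_N,\mu)>\delta)\to-\infty$ for every $\delta>0$. Here dist is the bounded Lipschitz distance.

**(C)** $W_{11}$ satisfies a large deviation principle (LDP) at speed $n$ with a good rate function $I$.

We write $\varphi=e^{-I}$. Let $m$ be the mean of $\mu$ and $[a,b]$ the smallest interval containing its support. Where $\varphi>0$ and $\varphi'$ exists and is nonzero, the tangent to $\varphi$ at $z$ meets the axis at

$$Y(z)=z-\frac{\varphi(z)}{\varphi'(z)}=z+\frac1{I'(z)} .$$

### 2.1 MMSE and ZF Receivers

When $W=H^\dagger H$ and the signal to noise ratio is $\rho=1/\varepsilon$, set

$$Z_\varepsilon=\frac1{[(W+\varepsilon)^{-1}]_{11}}-\varepsilon .$$

The SINR of the minimum mean square error (MMSE) receiver is $\rho Z_\varepsilon$, and that of the zero-forcing (ZF) receiver is $\rho Z_0$. The matched-filter gain $W_{11}$ is the limit of $Z_\varepsilon$ as $\varepsilon\to\infty$.

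### 2.2 Conditioning

Let $Z$ have rate function $J$, with $J(z)<\infty$. Events $E_N$ are *negligible given $Z\approx z$* if, for some $\delta>0$,

$$\limsup_N\tfrac1n\log\mathbb P(E_N,\ |Z-z|<\delta)<-J(z).$$

Their conditional probability is then exponentially small for every sufficiently narrow window. A random quantity *converges given $Z\approx z$* if leaving any neighbourhood of the limit is negligible. Measures carry the weak topology.

## 3. Technical Analysis

We argue to the right of $m$. The left side follows on replacing $W$ by $-W$.

**A change of measure.** Let $f_1,\dots,f_N>0$ and let $g$ be a Gaussian vector with independent standard entries. The unit vector $v$ in the direction of $(g_j/\sqrt{f_j})_j$ has density

$$\Big(\prod_jf_j\Big)^{n/N}\Big(\sum_jf_j|v_j|^2\Big)^{-n}\tag{1}$$

with respect to the uniform law. This is the angular Gaussian law [12], obtained by integrating out the radius. That (1) integrates to one is the Markov–Krein identity [13]. Taking $f_j=f(x_j)$ and applying Markov's inequality gives

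$$\mathbb P\Big(\int f\,d\nu_N\le s\ \Big|\ x\Big)\le s^n\exp\Big(-n\int\log f\,d\mu_N\Big).\tag{2}$$

**The edges.** Put $\ell_N=\min(x_N,a)$ and $r_N=\max(x_1,b)$. A given weight $|u_j|^2$ exceeds $1-\eta$ with probability $\eta^{n(1+o(1))}$. If the eigenvalue of largest modulus has weight at least $3/4$, then $|W_{11}|\ge\|W\|/2$. So (C) makes $\|W\|$ exponentially tight.

Every subsequence therefore has a further subsequence along which $(\ell_N,r_N)$ satisfies an LDP with a good rate function $F$ [14, Lemma 4.1.23]. We work along such a subsequence. None of the theorems below mentions $F$, so a counterexample to one of them would survive this extraction. They therefore hold for the full sequence.

**The bulk.** For $y\notin[a,b]$, and by monotone limits at $a$ and $b$, define

$$G(y)=\int\frac{d\mu(x)}{y-x},\qquad V(y)=\int\log|y-x|\,d\mu(x),\qquad \zeta(y)=y-\frac1{G(y)} .$$

By Cauchy–Schwarz, $\zeta'<0$. Thus $\zeta$ maps $[b,\infty)$ decreasingly onto $(m,\zeta(b)]$. Let $c$ be its inverse.

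Consider the lines $L_y(z)=(y-z)e^{-V(y)}$. For $m<z<y$, the derivative $\partial_yL_y(z)$ has the sign of $z-\zeta(y)$. The lower envelope of these lines is therefore

$$\varphi_0(z)=L_{c(z)}(z),\qquad \varphi_0'(z)=-e^{-V(c(z))},\qquad m<z<\zeta(b).\tag{3}$$

Differentiating again gives $\varphi_0''<0$. With its counterpart on the left and $\varphi_0(m)=1$, the function $\varphi_0$ is $C^1$ and strictly concave on $(\zeta(a),\zeta(b))$. It depends only on $\mu$.

For $r\ge b$, continue $\varphi_0$ along its tangent through $(r,0)$:

$$\varphi_r(z)=\begin{cases}\varphi_0(z),&m\le z<\zeta(r),\\ L_r(z),&\zeta(r)\le z<r,\\ 0,&z\ge r.\end{cases}$$

For $z<r$ we have $\varphi_r(z)=\inf_{y>r}L_y(z)$, so $\varphi_r$ is nondecreasing in $r$. It is also continuous in $r$ and in $z$. In the case $G(b)=\infty$ this uses $L_y(b)\to0$ as $y\downarrow b$, which follows by monotone convergence. Let $\varphi_{\ell,r}$ equal $\varphi_r$ to the right of $m$ and the analogous function of $\ell$ to the left.

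Finally, define

$$\nu_{z,y}(dx)=\frac{y-z}{y-x}\,\mu(dx)+w\,\delta_y,\qquad w=1-(y-z)G(y).\tag{4}$$

For $\zeta(y)\le z<y$ this is a probability measure with mean $z$, and $w=0$ exactly when $z=\zeta(y)$.

**Proposition 1.** *Assume (A) and (B), and suppose that $(\ell_N,r_N)$ satisfies an LDP with good rate $F$. Then (C) holds, with*

$$\varphi(z)=\max_{\ell,r}\,e^{-F(\ell,r)}\varphi_{\ell,r}(z).\tag{5}$$

*Let $z>m$ and $\varphi(z)>0$. Given $W_{11}\approx z$, the triple $(\ell_N,r_N,\nu_N)$ concentrates on the triples $(\ell,r,\nu_{z,y})$ for which $(\ell,r)$ attains the maximum. Here $y=c(z)$ if $z<\zeta(r)$, and $y=r$ otherwise.*

*Proof. Upper bound.* Fix $(\ell,r,\nu)$ with $\nu$ supported in $[\ell,r]$. Let $f$ be bounded and continuous with positive infimum. By (2) and (B), a small neighbourhood of this triple has probability with exponent at most

$$-F(\ell,r)-\Big[\int\log f\,d\mu-\log\int f\,d\nu\Big],$$

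up to an error that vanishes with the neighbourhood. By the Donsker–Varadhan formula, the supremum of the bracket over $f$ is the relative entropy $D(\mu\|\nu)$.

The triples with $|\ell|,|r|\le K$ form a compact set on which the mean of $\nu$ is continuous. Hence the triple obeys the large deviation upper bound with the good rate $F(\ell,r)+D(\mu\|\nu)$.

We now minimize $D(\mu\|\nu)$ over measures on $[\ell,r]$ with mean $z>m$. For $z\ge r$ the minimum is infinite, since $\mu$ is not a point mass. For $z<r$, take $y$ as in the statement and $f(x)=(y-x)/(y-z)$. Then $f\nu$ is a probability measure, and $f>0$ holds $\mu$-almost everywhere. So

$$D(\mu\|\nu)=D(\mu\|f\nu)+\int\log f\,d\mu\ \ge\ -\log L_y(z)=-\log\varphi_r(z).$$

Equality holds exactly when $f\nu=\mu$, that is, when $\nu=\nu_{z,y}$. This measure is supported in $[\ell,r]$ because $w(y-r)=0$.

*Lower bound.* Take deterministic spectra with $\mu_N\to\mu$, $\ell_N\to\ell$ and $r_N\to r$. Then $x_1\to r$. The case $z=m$ is the law of large numbers, so let $m<z<r$.

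Choose $y'$ slightly larger than $y$. Put $f(x)=(y'-x)/(y'-z)$ and $w'=1-(y'-z)G(y')>0$. Use (1) with $f_1=1/(Nw')$ and $f_j=f(x_j)$ for $j\ge2$. Under this law the weights are proportional to $|g_j|^2/(Nf_j)$. The first of these equals $w'|g_1|^2$, and in probability

$$\sum_{j\ge2}\frac{|g_j|^2}{Nf_j}\to1-w',\qquad \sum_{j\ge2}\frac{x_j|g_j|^2}{Nf_j}\to z-w'y' .$$

With probability bounded away from zero, $|g_1|^2$ is as close to $1$ as we please. Then $\sum_j f_j|v_j|^2$ is close to $1$, and $\sum_j x_j|v_j|^2$ is close to $z-w'(y'-r)$. The latter tends to $z$ as $y'\downarrow y$. Also $(\prod_j f_j)^{1/N}\to1/L_{y'}(z)$, and $L_{y'}(z)\ge\varphi_r(z)$. Undoing the change of measure gives

$$\liminf_N\tfrac1n\log\mathbb P(|W_{11}-z|<\delta\mid x)\ge\log\varphi_r(z).$$

This holds for every such sequence of spectra. It therefore holds uniformly on a small neighbourhood of $(\mu,\ell,r)$, up to an arbitrarily small error. By (B), that neighbourhood has probability at least $e^{-nF(\ell,r)-o(n)}$. This proves (5).

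The concentration follows from the upper bound for the triple, since its rate function is good. ∎

Write $F(r)=\min_\ell F(\ell,r)$. For $z\ge m$ we then have $\varphi(z)=\max_re^{-F(r)}\varphi_r(z)$, and $\varphi\ge\varphi_b$ because $\min F=0$. The function $\varphi$ is upper semicontinuous by (C) and lower semicontinuous by (5), so it is continuous.

The two regions below are separated by one monotonicity property. For $r>b$ and $\zeta(r)<z<\zeta(b)$, we have $c(z)<r$, so (3) gives

$$\frac d{dz}\log\frac{\varphi_r(z)}{\varphi_0(z)}=\frac1{c(z)-z}-\frac1{r-z}>0 .\tag{6}$$

Thus, once an outlier is useful, it stays useful. Define

$$z_+=\sup\{z\in[m,\zeta(b)):\varphi(z)=\varphi_0(z)\},\qquad y_+=c(z_+).$$

We have $z_+>m$. Indeed, choose $K>b$ with $F\ge1$ on $[K,\infty)$. If $m<z<\zeta(K)$ and $\varphi_0(z)>1/e$, then no $r$ contributes more than $\varphi_0(z)$.

### 3.1 Region with $m<z<z_+$

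Let $r$ be a maximizer at $z$. If $\zeta(r)\le z$, then (6) gives $\varphi>\varphi_0$ on $(z,\zeta(b))$, contrary to the definition of $z_+$. Hence $\zeta(r)>z$. It follows that $\varphi(z)=\varphi_0(z)$ and $F(r)=0$. By (3), $Y(z)=c(z)$. Proposition 1 then shows that $\nu_N\to\nu_{z,Y(z)}$, with $w=0$.

Moreover, $F(r)>0$ for $r>y_+$. Otherwise $r$ would be a maximizer at the point $\zeta(r)<z_+$, which we have just excluded.

In this region the conditioning cannot force a rare spectrum. Let $E_N$ depend only on the eigenvalues and have exponentially small probability. Put $y=c(z)$. The maximizers form a compact subset of $\{r<y\}$, so $\{r_N\ge y-\eta\}$ is negligible for small $\eta$. On the complement, apply (2) with $f(x)=y-x$. After discarding spectra with large norm or with $\mu_N$ far from $\mu$, we obtain

$$\tfrac1n\log\mathbb P(W_{11}>z-\delta\mid x)\le\log\varphi_0(z)+o(1),$$

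where the error vanishes with $\delta$ and with the tolerance on $\mu_N$. Multiplying by $\mathbb P(E_N)$ shows that $E_N$ is negligible.

### 3.2 Region with $z>z_+$

Suppose $\varphi(z)>0$ and let $r$ be a maximizer at $z$. We claim that $\zeta(r)<z$.

- If $z>\zeta(b)$, this is immediate.
- If $z<\zeta(b)$, then $\varphi(z)>\varphi_0(z)$, which forces $\zeta(r)<z$.
- If $z=\zeta(b)$, apply (6) to a maximizer at some point of $(z_+,z)$. This gives $\varphi(z)>\varphi_b(z)$, so $r>b$.

Consequently the line $e^{-F(r)}L_r$ lies below $\varphi$ near $z$ and touches it at $z$. Where $\varphi$ vanishes, the zero line has the same property. A continuous function with a local supporting line at every point is convex. So $\varphi$ is convex on $[z_+,\infty)$.

If $\varphi$ is differentiable at $z$, the supporting line is the tangent. The maximizer $r$ is then unique, and

$$r=Y(z),\qquad e^{-F(r)}=|\varphi'(z)|\,e^{V(r)} .\tag{7}$$

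Finally, suppose $\varphi(z_+)>0$. A maximizing function $e^{-F(r)}\varphi_r$ is differentiable at $z_+$ and touches $\varphi$ from below. Hence the slope of $\varphi$ cannot jump downwards there.

We have proved the direct part of Theorem 1 and all of Theorem 2.

**Theorem 1 (shape of the tail).** *Under (A)–(C), $\varphi$ is continuous and vanishes at $\pm\infty$. There are points $\zeta(a)\le z_-<m<z_+\le\zeta(b)$ such that:*

1. *$\varphi=\varphi_0$ on $(z_-,z_+)$, so it is strictly concave there;*
2. *$\varphi$ is convex on $(-\infty,z_-]$ and on $[z_+,\infty)$;*
3. *at $z_\pm$, if $\varphi$ is positive there, the left derivative is at most the right derivative.*

*Conversely, for any $\mu$ as in (B), every nonnegative function with these properties comes from an ensemble satisfying (A)–(C).*

**Theorem 2 (tangent rule).** *Assume (A)–(C). Let $z\notin\{z_-,m,z_+\}$, and suppose $\varphi$ is positive and differentiable at $z$. Put $y=Y(z)$. Given $W_{11}\approx z$, the measure $\nu_N$ converges to $\nu_{z,y}$. Moreover:*

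1. *If $z_-<z<z_+$, then $w=0$, and every exponentially unlikely event of the spectrum is negligible.*
2. *If $z>z_+$, then $w>0$ and $x_1\to y$. If $z<z_-$, then $w>0$ and $x_N\to y$.*

In the second case $w$ is the total weight near $y$. The point $y$ can equal the edge, as happens for a fixed spectrum without outliers.

The concavity has a geometric origin. For a fixed complex spectrum, the density of $W_{11}$ is the volume of a section of a simplex [15], and its $(N-2)$-th root is concave on its support by Brunn's theorem. A convex tail can only be produced by moving the spectrum.

*Proof of the converse in Theorem 1.* We construct a random right outlier $R_N$. If $\varphi(z_+)=0$, then $z_+=b$ and $\varphi=\varphi_b$ to the right of $m$, so we take $R_N=b$.

Otherwise, choose points of differentiability $s_k$, $k\ge1$, dense in $\{z>z_+:\varphi(z)>0\}$. The tangent at $s_k$ has the form $p_kL_{r_k}$ with $r_k=Y(s_k)$. Properties 2 and 3 give $r_k\ge y_+$, and hence $\zeta(r_k)\le z_+$. Evaluating the tangent at $z_+$ gives

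$$p_kL_{r_k}(z_+)\le\varphi(z_+)\le L_{r_k}(z_+).$$

So $p_k\le1$, and (6) shows that $p_k\varphi_{r_k}\le\varphi_0$ on $[m,z_+]$. On $[z_+,\infty)$, the supremum of the $p_k\varphi_{r_k}$ is $\varphi$. Also $\varphi_b\le\varphi$, since to the right of $z_+$ the tangent to $\varphi_b$ at $z_+$ separates the two functions wherever $\varphi_b>0$.

Let $R_N=r_k$ with probability $2^{-k-1}p_k^n$, and $R_N=b$ otherwise. For fixed $s>z_+$ and $r_k>s$ we have $p_k\le\varphi(s)/L_{r_k}(s)$, while $L_r(s)\to1$ as $r\to\infty$. So $R_N$ is exponentially tight. It satisfies an LDP in which $e^{-F}$ is the upper semicontinuous envelope of the values $p_k$ at $r_k$ and $1$ at $b$.

Construct a left outlier independently, add $N-2$ quantiles of $\mu$, and conjugate by a Haar matrix. Since $\varphi_r(z)$ is continuous in $r$, formula (5) returns $\varphi$. ∎

### 3.3 Dependence on the Noise Level

Let $W\ge0$. Apply (1) with $f_j=x_j+\varepsilon$, taking $u$ as the direction of $g$. The resulting weights are

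$$|v_j|^2=\frac{Z_\varepsilon+\varepsilon}{x_j+\varepsilon}\,|u_j|^2 .$$

The measure $\nu_N'=\sum_j|v_j|^2\delta_{x_j}$ has mean exactly $Z_\varepsilon$. Hence $(x,Z_\varepsilon,\nu_N')$ has the law of $(x,W_{11},\nu_N)$ reweighted by

$$\det(W+\varepsilon)^{n/N}\,(W_{11}+\varepsilon)^{-n}.\tag{8}$$

The spectrum has the same marginal under both laws. We may therefore discard spectra with $\|W\|>K$ or $\operatorname{dist}(\mu_N,\mu)>\delta$, whose probability has an arbitrarily large exponential rate. For $\varepsilon>0$, on the remaining spectra, (8) equals

$$\exp n\big[V(-\varepsilon)-\log(W_{11}+\varepsilon)+o(1)\big],$$

with an error that vanishes with $\delta$. On a narrow window around $z$, the exponents of all events thus shift by the same amount.

For $\varepsilon=0$ we must also discard small $x_N$. If $x_N\le\eta$ and $\|W\|\le K$, then $|u_N|^2\ge1-\eta/K$ forces $W_{11}\le2\eta$. Therefore

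$$\limsup_N\tfrac1n\log\mathbb P(x_N\le\eta,\ \|W\|\le K)\le\log\Big(\frac K\eta\sup_{z\le2\eta}\varphi(z)\Big).$$

If $\varphi(z)=o(z)$ as $z\downarrow0$, this tends to $-\infty$ with $\eta$. Then $a>0$, and the same argument applies. This proves the following.

**Theorem 3 (all receivers at once).** *Assume (A)–(C) and $W\ge0$. Let $\varepsilon>0$; or let $\varepsilon=0$, with $W$ almost surely invertible and $\varphi(z)=o(z)$ as $z\downarrow0$. Then $Z_\varepsilon$ satisfies an LDP at speed $n$ with rate*

$$I_\varepsilon(z)=I(z)+\log(z+\varepsilon)-V(-\varepsilon)\qquad(z>0),\tag{9}$$

*and $I_\varepsilon=\infty$ elsewhere. An event of the spectrum is negligible given $Z_\varepsilon\approx z$ if and only if it is negligible given $W_{11}\approx z$. Theorem 2 holds given $Z_\varepsilon\approx z$, with the same $z_\pm$ and $y$, and with the limit of $\nu_N$ replaced by*

$$\frac{x+\varepsilon}{z+\varepsilon}\,\nu_{z,y}(dx).$$

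The term $\log(z+\varepsilon)$, found for Gaussian channels in [1], is thus the entire dependence on the noise level, up to normalization. Formula (9) also interprets the "resonance" $c(z)$ of [1]. We have $I_\varepsilon'(z)=0$ exactly when $Y(z)=-\varepsilon$. So $-c(z)$, when positive, is the noise level at which $z$ would be the typical SINR.

### 3.4 The Extreme Eigenvalue

The tangent rule can be run backwards to give the unconditioned tail of $x_1$. Suppose $\varphi$ is positive and differentiable on $[z_+,z_1)$ for some $z_1\in(z_+,\infty]$, with a two-sided derivative at $z_+$. By convexity, $Y$ is continuous and nondecreasing on this interval, and $Y(z_+)=y_+$.

A point $(y,0)$ with $y$ in its range then lies on two tangents. One touches the concave part, at $z_{\rm in}=\zeta(y)$. The other touches the convex part, at a solution $z_{\rm out}$ of $Y(z)=y$.

**Theorem 4 (two tangents).** *Assume (A)–(C) and the differentiability just stated. Let $y>b$ satisfy $y_+\le y<\sup_{[z_+,z_1)}Y$. Then*

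$$\lim_N\tfrac1n\log\mathbb P(x_1\ge y)=-T(y),\qquad T(y)=\log\frac{\varphi'(z_{\rm in})}{\varphi'(z_{\rm out})} .\tag{10}$$

*The analogous statement holds for $x_N$.*

*Proof.* All choices of $z_{\rm out}$ have the same tangent, so take the largest. For $r\ge y$, formula (5) gives

$$\varphi(z_{\rm out})\ge e^{-F(r)}\varphi_y(z_{\rm out})=e^{-F(r)}L_y(z_{\rm out}).$$

Hence $e^{-F(r)}\le|\varphi'(z_{\rm out})|e^{V(y)}$, which equals $e^{-T(y)}$ by (3). This is the upper bound.

For $z\in(z_{\rm out},z_1)$, the point $r=Y(z)$ exceeds $y$ and satisfies (7). As $z\downarrow z_{\rm out}$ we get $F(r)\to T(y)$. This is the lower bound. ∎

By Theorem 1, the slope of $I$ can only jump downwards. So the differentiability hypothesis holds wherever $I$ is finite, as soon as $I$ is convex in $z$ or in $\log z$. At a corner, $Y$ skips an interval, and Theorem 4 says nothing about that interval.

### 3.5 Smoothness at the Critical Point

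The upper tail of the Tracy–Widom law is $\exp(-\frac{2\beta}3s^{3/2}(1+o(1)))$, where $\beta=2n/N$ [16]. On the same scale, the number of eigenvalues within distance $s$ of the edge is asymptotic to $\frac2{3\pi}s^{3/2}$. Matching (10) with this tail therefore means

$$T(b+\delta)\sim2\pi\,\mu([b-\delta,b])\qquad(\delta\downarrow0).\tag{11}$$

This is a statement about the rate function, with $N\to\infty$ taken first. It does not assert convergence to the Tracy–Widom law.

**Theorem 5 (smoothness and the Tracy–Widom constant).** *Assume (A)–(C). Suppose $\varphi$ is positive and $C^1$ near $z_+$, is $C^2$ on either side of it, and satisfies*

$$\varphi''(z_++h)/h\to k_\pm\in(0,\infty)\qquad\text{as }h\to0^\pm .$$

*Then $y_+=b$, the mass $\mu([b-\delta,b])$ is asymptotic to a positive multiple of $\delta^{3/2}$, and*

$$T(b+\delta)\sim\pi\Big(1+\sqrt{k_-/k_+}\Big)\,\mu([b-\delta,b]).\tag{12}$$

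*In particular, (11) holds if and only if $k_+=k_-$.*

*Proof.* If $z_+<\zeta(b)$, then $\varphi''(z_+-)=\varphi_0''(z_+)<0$, contrary to the hypothesis. So $y_+=b$.

Put $\theta=I'(z_+)>0$. From $Y'=\varphi\varphi''/\varphi'^2$ we obtain

$$Y(z_++h)-b\sim\frac{k_\pm h^2}{2\theta^2\varphi(z_+)} .$$

Also $I''=I'^2-\varphi''/\varphi\to\theta^2$. Set $C=\theta^3\sqrt{2\varphi(z_+)/k_-}$. At $y=b+\delta$ we then have

$$\theta-I'(z_{\rm in})\sim C\sqrt\delta,\qquad I'(z_{\rm out})-\theta\sim C\sqrt{k_-/k_+}\,\sqrt\delta .$$

On each side, $d\log|\varphi'|/dY=\varphi'/\varphi=-I'$. Hence $T'=I'(z_{\rm out})-I'(z_{\rm in})$, and $T(b+)=0$. Integrating gives

$$T(b+\delta)\sim\tfrac23C\Big(1+\sqrt{k_-/k_+}\Big)\delta^{3/2}.$$

It remains to identify $C$. We have $I'(z_{\rm in})=1/(y-\zeta(y))=G(y)$, so $G(b)=\theta$. Define $Q(s)=\int_{b-x\ge1/s}(b-x)^{-2}d\mu(x)$. Then, as $s\to\infty$,

$$\int_0^\infty\frac{dQ(q)}{s+q}=G(b)-G(b+1/s)\sim Cs^{-1/2}.$$

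By Karamata's Tauberian theorem for Stieltjes transforms [17, Theorem 1.7.4], for nondecreasing $Q$ this is equivalent to $Q(s)\sim\frac{2C}\pi s^{1/2}$. Therefore

$$\mu([b-\delta,b])=\int_{q\ge1/\delta}q^{-2}\,dQ(q)\sim\frac{2C}{3\pi}\delta^{3/2},$$

and (12) follows. ∎

Take $\mu$ to be a Marchenko–Pastur law. The converse in Theorem 1 allows any $k_+>0$, so every constant in $(\pi,\infty)$ occurs in (12). Only the Tracy–Widom value hides the transition to third order.

## 4. Explicit Channels

All factors in this section are independent, with i.i.d. centred Gaussian entries of variance $1/N$. They are either all real or all complex. Assumption (A) is then clear.

For (B), the measure $\mu_N$ has a nondegenerate, compactly supported limit in probability by asymptotic freeness [18, 19]. The probability that some factor has norm above $K$ has an exponential rate that diverges with $K$. Off this event, the Hoffman–Wielandt inequality shows that $\int f\,d\mu_N$, for 1-Lipschitz $f$, is $C_K/\sqrt N$-Lipschitz in the entries. Extend it to a globally Lipschitz function. Gaussian concentration then bounds fixed deviations by $e^{-cN^2}$, and a finite net of test functions gives (B).

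### 4.1 Multiple Scattering

Let $H=X_d\cdots X_1$, where $X_l$ is $N_l\times N_{l-1}$, $N_0=N\le N_l$ and $N_l/N\to\alpha_l$. Put $\alpha_0=1$ and $\alpha_*=\min_{l\ge1}\alpha_l$.

Successively rotate each vector $X_l\cdots X_1e_1$ onto the first coordinate axis. This makes every factor block upper triangular and gives

$$W_{11}=\xi_1\cdots\xi_d,\qquad W=qq^\dagger+(0\oplus W').\tag{13}$$

Here $q$ is a vector, and the $\xi_l$ are independent Gamma variables with rate functions $\xi-\alpha_l-\alpha_l\log(\xi/\alpha_l)$. The matrix $W'$ is the same model with all dimensions reduced by one, and it is independent of the $\xi_l$.

The contraction principle gives (C). The minimization is convex in the variables $\log\xi_l$, and its solution is $\xi_l=\alpha_l+t$ with $t>-\alpha_*$. Thus

$$z=\prod_{l=1}^d(\alpha_l+t),\qquad \varphi=e^{-dt}\prod_{l=1}^d\Big(1+\frac t{\alpha_l}\Big)^{\alpha_l},\qquad I'(z)=\frac tz,\qquad Y=\frac1t\prod_{l=0}^d(\alpha_l+t).$$

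Formula (9) now gives the MMSE tail, and also the ZF tail when $\alpha_*>1$.

The second derivative $\varphi''$ has the sign of

$$\sum_{l=1}^d\frac{t(t+1)}{\alpha_l+t}-1 .$$

Each summand has positive derivative on $(0,\infty)$ and negative derivative on $(-\alpha_l,-1)$, and is nonpositive in between. So there is one simple positive root, which gives $z_+$. If $\alpha_*>1$, there is also one simple root in $(-\alpha_*,-1)$, which gives $z_-$. Theorem 5 applies with $k_+=k_-$.

For $y>b$, the equation $Y=y$ has two positive roots. For $\alpha_*>1$ and $0<y<a$, it has two roots in $(-\alpha_*,-1)$. In either case, call the root nearer to zero $t_{\rm in}$ and the other $t_{\rm out}$. Since $I'=(1+t)/y$ at both roots, (4) and (10) become

$$w=\frac{t_{\rm out}-t_{\rm in}}{1+t_{\rm out}},\qquad T(y)=d\,(t_{\rm out}-t_{\rm in})-\sum_{l=0}^d\alpha_l\log\frac{\alpha_l+t_{\rm out}}{\alpha_l+t_{\rm in}} .$$

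For $d\ge2$ the variable $W_{11}$ has no positive exponential moments, so it cannot be tilted exponentially.

Exactly one eigenvalue detaches. By (13) and interlacing, $x_2\le\lambda_{\max}(W')$ and $x_{N-1}\ge\lambda_{\min}(W')$. The matrix $W'$ is independent of $W_{11}$, and by Theorem 4 it has outliers only with exponentially small probability. A second outlier on either side is therefore negligible. By Theorem 3 the same is true given the SINR.

Two special cases serve as checks.

- For $d=1$ we get $z=\alpha+t$, $z_\pm=\alpha\pm\sqrt\alpha$ and $y=z(1+1/(z-\alpha))$. The ZF weight is $wy/z=1-\alpha/(z-\alpha)^2$. All of these agree with [1].
- For $d$ square factors we get $z_+=(1+1/d)^d$ and $Y(z_+)=(d+1)^{d+1}/d^d$, which is the Fuss–Catalan edge.

### 4.2 A Channel with a Corner

Let the receiver observe a direct link $X_0$ and, on separate antennas, a weak scattered link $\sqrt\kappa\,X_2X_1$. Take all factors square and $0<\kappa\le1/4$. Then $W_{11}=\xi_0+\kappa\xi_1\xi_2$. With $j(s)=s-1-\log s$,

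$$I(z)=\min\{j(s)+2j(v):\ s,v>0,\ s+\kappa v^2=z\}.$$

At a minimizer, the Lagrange multiplier is

$$\theta=1-\frac1s=\frac{v-1}{\kappa v^2}.$$

Since $\theta<1$ and $\kappa\le1/4$, the value $v=2$ is impossible. At $z=m$ the minimizer has $v=1$. For large $z$ it has $v>2$, because $s=1$ costs $O(\sqrt z)$ while $v\le2$ costs an amount linear in $z$.

The sets of $z\ge m$ that admit a minimizer with $v<2$, and with $v>2$, are closed and nonempty, and they cover $[m,\infty)$. They therefore meet at some $z_c$. The two minimizers at $z_c$ have different $s$, and hence different $\theta$. Each gives a smooth upper bound $j(z-\kappa v^2)+2j(v)$ that touches $I$ at $z_c$ with slope $\theta$.

So $I$ has a corner at $z_c$, and $z_c\ge z_+$ by Theorem 1. By (9), the MMSE tail has a corner at the same point for every noise level. As $z$ crosses $z_c$, the point $Y(z)$ jumps upwards. By Theorem 2, so does the largest eigenvalue. (If $z_c=z_+$, recall from Section 3.1 that $x_1\le y_++o(1)$ before the jump.)

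## 5. Conclusion

For an invariant ensemble with a rigid bulk, the tail of one diagonal element records what happens to the extreme eigenvalues, even when that tail is analytic. Its $N$-th root is concave where the eigenvector weights alone produce the deviation, and convex where a macroscopic weight forms. Its tangents locate the extreme eigenvalue and, in the absence of corners, give the probability of finding it there. Changing the receiver multiplies the tail by an explicit factor and leaves the eigenvalue in place. The smooth passage observed for the Wishart inverse, to third order, is equivalent to the Tracy–Widom constant in the tail of the extreme eigenvalue.

Two things are not settled by these results in general: how many eigenvalues share the macroscopic weight, and the rate function of the extreme eigenvalue on an interval skipped at a corner. Larger diagonal blocks are the natural place to look for the first.
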